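# A Short Proof of the Boosting Rate for RBF Neural Networks with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapetanios and Blake (2007) state that $m$ boosting steps over radial basis function nodes estimate a regression function from dependent data with error $o_p(m^{-1/C_1})$ for every $C_1>6$. We show that the printed statement is false, because it omits conditions on which its proof relies. With weaker forms of those conditions made explicit, we derive the rate from one numerical inequality and one variance bound. The argument allows polynomially many steps and arbitrarily many candidate nodes. It also covers nodes that are centred at the observations and used only once.

Keywords: Boosting, Radial Basis Functions, Near Epoch Dependence.

## 1 Introduction

A radial basis function (RBF) network approximates an unknown function by a linear combination of translates of one bump. Choosing the translates is a nonlinear problem, which boosting replaces by a sequence of regressions on a single node. Kapetanios and Blake (2007), henceforth KB, study this procedure for time series. Their Theorem 1 gives the rate $o_p(m^{-1/C_1})$, for all $C_1>6$, when the number of steps $m$ is at most a small multiple of the logarithm of the sample size $T$.

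Their proof follows Bühlmann (2006). It compares the algorithm with a semi-population version and applies the weak greedy theorem of Temlyakov (2000) to the latter. The bound on the gap between the two grows like $(5/2)^m$. Controlling it takes separate arguments for two dependence conditions, a Bernstein inequality and two truncations.

Later work is more direct. Bühlmann and van de Geer (2011, Chapter 12) analyse boosting in the sample norm. The closest result to ours is Theorem 2 of Sancetta (2016), which has the shape of bound (3) below. He extends the $m^{-1/6}$ estimate of DeVore and Temlyakov (1996) to least squares, and he observes that the absolute sum of the boosting coefficients grows only like $m^{1/2}$. We use both ideas. His theorem concerns a given finite set of regressors, and it trades their number against moment and mixingale conditions. It does not address nodes that are built from the sample or withdrawn after use.

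We simplify this route in two places.

* The argument of DeVore and Temlyakov, also in its recent forms (Temlyakov, 2023, 2025), solves a nonlinear recursion by a separate induction. We replace that step by a summation. A single shift of the residual norm then absorbs the noise, the approximation error and the withdrawal of nodes, without loss in the exponent.
* We bound sampling errors over all possible centres at once, using only variances. The number of candidates and their dependence on the sample then play no role, and KB's dependence and tail cases become one case.

The only non-elementary result used in the proof of Theorem 1 is Davydov's covariance inequality.

KB's theorem cannot be proved exactly as printed. It asserts a rate for every square integrable regression function, and Proposition 1 refutes this even for independent data. We prove its rate, over its whole range of $m$ and under each of its dependence conditions, after stating the conditions that KB's proof takes for granted.

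Section 2 describes the estimator and Section 3 states the results. Section 4 checks the conditions for common choices of centres, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

We observe
$$y_t=\mu(x_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $x_t\in\mathbb R^d$ has law $P$. The node with centre $c$ is
$$\psi_c(x)=\psi\big((x-c)/\sigma_T\big),\qquad 0<\sigma_T\le1. \tag{2}$$
KB's two examples are the Gaussian $\psi(u)=e^{-|u|^2}$ and the inverse quadratic $\psi(u)=(1+|u|^2)^{-1}$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. Their sample versions are $\langle u,v\rangle_T=T^{-1}\sum_tu_tv_t$ and $\|\cdot\|_T$, where a function is identified with its values at $x_1,\dots,x_T$. The symbol $T^{o(1)}$ denotes a quantity that is $O(T^\delta)$ for every $\delta>0$, and $m^{o(1)}$ is read likewise. Constants $C$ may change from line to line.

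**Algorithm 1.** Take a list of $p_T$ candidate centres, all initially available, and set $f_0=0$. For $k=0,\dots,m-1$:

1. Form the residual $r_k=y-f_k$.
2. Among the available centres, find one, $c_k$, for which regressing $r_k$ on $\psi_{c_k}$ leaves the smallest sum of squares.
3. Set $f_{k+1}=f_k+\langle r_k,\psi_{c_k}\rangle_T\,\psi_{c_k}/\|\psi_{c_k}\|_T^2$.
4. Withdraw that entry from the list.

The estimate is $\hat\mu=f_m$.

**Remark 1.** With the observations as centres, this is KB's algorithm. Their proof instead places the centres on a grid and lets every node compete at every step. Theorem 1 applies to both kinds of centres, with or without Step 4.

## 3 Theoretical Results

The first three assumptions concern the data.

**Assumption 1.** $E\epsilon_t^4<\infty$ and $\|\mu\|<\infty$.

**Assumption 2.** Either (i) $E(\epsilon_t\mid\mathcal F_t)=0$, where $\mathcal F_t$ is generated by $x_1,\dots,x_t,\epsilon_1,\dots,\epsilon_{t-1}$, or (ii) $E\epsilon_t=0$ and the processes $\{x_t\}$ and $\{\epsilon_t\}$ are independent.

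**Assumption 3.** Each of the processes $w_t=x_t$ and $w_t=\epsilon_t$ is strictly stationary and has the following property. There are a process $\zeta_t$ with strong mixing coefficients $\alpha(n)=O(1/n)$, and functions $w_t^{(n)}$ of $\zeta_{t-n},\dots,\zeta_{t+n}$, such that $E|w_t-w_t^{(n)}|^2\le C/(n+1)$ for all $t$ and $n\ge0$.

These follow from KB's Assumptions 1–3 together with either their near epoch dependence Assumption 4 or their mixing Assumption 5. The next two concern the nodes.

**Assumption 4.** $|\psi|\le1$, and $\psi$ has Lipschitz constant $L$. There are nonrandom compact sets $S_T\subset[-\tau_T,\tau_T]^d$, with $\tau_T\ge1$, and numbers $\kappa_T>0$ such that:

(a) $\tau_T$, $1/\sigma_T$ and $1/\kappa_T$ are $T^{o(1)}$;

(b) $\|\psi_c\|\ge\kappa_T$ for all $c\in S_T$;

(c) with probability tending to one, all candidates lie in $S_T$, and at each step every point of $S_T$ is within $\sigma_T\kappa_T/m$ of an available centre.

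A *network of mass at most $b$* is a function $\int\psi_c\,\lambda(dc)$, where $\lambda$ is a signed measure on $S_T$ of total variation at most $b$. Finite sums $\sum\beta_i\psi_{c_i}$ with $c_i\in S_T$ and $\sum|\beta_i|\le b$ are examples.

**Assumption 5.** There are nonrandom networks $h_T$ of mass $m^{o(1)}$ with $\|\mu-h_T\|\le m^{-1/6+o(1)}$.

**Remark 2.** KB's proof relies on stronger forms of Assumptions 4 and 5.

* The proof of their Lemma 1 treats the nodes as Lipschitz, and they take $\tau_T$ and $1/\sigma_T$ of order $\ln\ln T$.
* Bühlmann's theorem has uniformly bounded regressors of unit norm, which is (b) with $\kappa_T$ constant.
* With nonrandom centres and no withdrawal, (c) is automatic: let $S_T$ be the set of centres.
* They take $m$ of order $\ln T$, a coefficient sum below every power of $\ln T$ (their equation (19)), and an approximation error $O(p_T^{-1/2})$ with $m=o(p_T)$. This implies Assumption 5.

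**Theorem 1.** *Let Assumptions 1–4 hold, and let $m\to\infty$ with $m\le T^{1/(6d+6)}$.*

*(i) For any nonrandom networks $h_T$ of mass at most $b_T$, where $1\le b_T\le m^{1/2}$,*
$$\|\hat\mu-\mu\|_T+\|\hat\mu-\mu\|=O_p\big(\|\mu-h_T\|+b_T^{1/3}m^{-1/6}\big). \tag{3}$$
*In particular, under Assumption 5 both errors are $o_p(m^{-1/C_1})$ for every $C_1>6$.*

*(ii) Let Assumption 5 hold and $\sigma_T^{-1}\ln(2/\kappa_T)=m^{o(1)}$. Suppose that, for some $D$ and all $q\ge1$, the $q$-th derivative of $\psi$ in any unit direction is bounded by $D^qq!$. Then, for any nonrandom dates $t=t_T$ inside or outside the sample,*
$$\hat\mu(x_t)-\mu(x_t)=o_p(m^{-1/C_1})\qquad\text{for every }C_1>6.$$

**Remark 3.** KB's proof ends with a bound in norm, their equation (24), and part (i) gives that bound. By Markov's inequality, (i) also gives the rate at a date drawn uniformly from the sample and at an independent draw from $P$. Part (ii) is needed only for a prescribed date. Both example kernels meet its derivative condition with $D=4$. Indeed, along any line they extend analytically, with modulus at most 2, to the strip $|\operatorname{Im}z|\le1/2$, so Cauchy's estimate applies.

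**Remark 4.** Both of KB's ranges $m<\log_aT$ lie within ours for large $T$. Their upper bounds on $p_T$ and the exponential tail condition of their Lemma 2 are not needed.

Neither Assumption 4 nor Assumption 5 can simply be deleted.

**Proposition 1.** *Let $d=1$, $m\to\infty$ and $m=O(\ln T)$. Run Algorithm 1 with all observations as centres, resolving ties in favour of the smallest centre.*

*(i) Let $\psi$ be Gaussian, the $x_t$ i.i.d. uniform on $[0,1)$, and the $\epsilon_t$ i.i.d. normal and independent of them. There is a bounded $\mu$ such that, for every sequence $\sigma_T$ and every $t$,*
$$\liminf_{T\to\infty}\ \Pr\big(|\hat\mu(x_t)-\mu(x_t)|\ge(4\ln m)^{-2}\big)\ge1/4 .$$

*(ii) Let $\psi$ be the inverse quadratic, $\sigma_T=1/\ln\ln T$ and $\epsilon_t=0$. There are i.i.d. $x_t$ and a bounded $\mu$ for which neither error in (3) tends to zero in probability. Yet $\mu$ is within $O(T^{-1/4})$ in $L_2(P)$ of a nonrandom network of mass at most 4 whose centres are candidates with probability tending to one.*

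The first example satisfies all of KB's printed hypotheses, so it refutes their Theorem 1 as stated. The lack of a universal approximation rate is a familiar phenomenon; see Almira et al. (2018). The second example shows how one isolated centre can spoil the estimate in mean square.

## 4 Application to Grid and Sample Centres

We now verify the conditions in concrete cases. Let $|\psi|\le1$ be Lipschitz. Let $S_T\subset[-\tau_T,\tau_T]^d$ be a nondecreasing, possibly constant, sequence of cubes, and let $U$ be the union of their interiors.

**Theorem 2.** *Let Assumptions 1–3 hold and $m\to\infty$. Let $m$, $\tau_T$ and $1/\sigma_T$ be $T^{o(1)}$, and fix $\delta>0$. Assumption 4 holds in each of the following cases.*

*(i) The centres form a regular grid of at least $T^\delta$ points in $S_T$, $\psi$ is either example kernel, and $\tau_T/\sigma_T=o(\sqrt{\ln T})$. The law $P$ is arbitrary.*

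*(ii) The centres are those of $x_1,\dots,x_p$ that fall in $S_T$, where $T^\delta\le p\le T$. Further, $\psi(0)\ne0$ and $P$ has a density that is at least $1/T^{o(1)}$ on $S_T$.*

*The approximation term in (3) behaves as follows.*

*(iii) Suppose that Assumption 4 holds, $P(U)=1$, and $\psi$ is integrable with $\int\psi\ne0$. If $\sigma_T\to0$ and $m\sigma_T^{2d}\to\infty$, both errors in (3) are $o_p(1)$ for every $\mu\in L_2(P)$.*

*(iv) If $\psi$ is Gaussian and $\mu$ agrees $P$-almost everywhere with a function in $C_c^\infty(U)$, then Assumption 5 holds for some $\sigma_T\to0$ with $1/\sigma_T=m^{o(1)}$.*

**Remark 5.** If $x_t$ lives on a cube with density bounded away from zero, case (ii) with $p=T$ is exactly KB's algorithm. For unbounded regressors it excludes extreme observations as centres, as their Remark 3 permits. Part (iii) shows that consistency needs no smoothness of $\mu$.

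## 5 Conclusions

The boosting rate for RBF networks follows from the fall in the sum of squares at each step and a variance bound for Lipschitz functions of the data. No auxiliary population algorithm or exponential inequality is needed. Some restriction on the regression function is unavoidable, and the mean square conclusion also needs one on the centres. We do not claim that Assumptions 4 and 5 are the weakest possible. Nor have we tried to improve the exponent $1/6$; for noiseless data and general dictionaries the sharp value is about $0.182$ (Klusowski and Siegel, 2023).

## A Proofs

### A.1 Lemmas

The sequence $B_k$ and the two-part plan of the first lemma come from DeVore and Temlyakov (1996), who treat $A=0$. Temlyakov (2025) treats a perturbation of the kind represented by $A>0$, with an exponent below $1/6$.

**Lemma 1.** *Let $A,\rho_k,a_k,B_k$ be nonnegative numbers such that, for $0\le k<m$,*
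$$\rho_{k+1}^2=\rho_k^2-a_k^2,\qquad B_{k+1}=B_k+a_k,\qquad \rho_k^2\le A\rho_k+a_kB_k .$$
*Then $\rho_m\le A+\rho_0^{2/3}B_0^{1/3}m^{-1/6}$.*

**Proof.** Put $s_k=\rho_k-A$. This sequence is nonincreasing, and we may suppose $s_m>0$. The last hypothesis reads $\rho_ks_k\le a_kB_k$. Hence $s_m^2\le a_kB_m$, and summing over $k<m$ gives $ms_m^2\le B_m^2$.

Next, $s_k-s_{k+1}=a_k^2/(\rho_k+\rho_{k+1})\ge a_k^2/(2\rho_k)$, so
$$(s_k^2-s_{k+1}^2)B_k\ \ge\ s_{k+1}a_k\,\frac{a_kB_k}{\rho_k}\ \ge\ s_{k+1}^2a_k .$$
This says that $s_k^2B_k$ is nonincreasing. Therefore $ms_m^6\le(s_m^2B_m)^2\le\rho_0^4B_0^2$. ∎

**Lemma 2.** *Let Assumptions 1–3 hold and let $|\psi|\le1$ be Lipschitz. Put $\gamma=1/(4d+4)$ and*
$$\Delta_T=\sup_{c\in S_T}|\langle\epsilon,\psi_c\rangle_T|+\sup_{c,c'\in S_T}\big|\langle\psi_c,\psi_{c'}\rangle_T-\langle\psi_c,\psi_{c'}\rangle\big| .$$
*Then $E\Delta_T\le C\tau_T^d\sigma_T^{-1}T^{-\gamma}$.*

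**Proof.** Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that
$$|\operatorname{Cov}(X,Y)|\le8\alpha^{1/2}(EX^4\,EY^4)^{1/4},$$
where $\alpha$ is the strong mixing coefficient between $\sigma(X)$ and $\sigma(Y)$.

Let $z_t=\phi(x_t)$, where $|\phi|\le1$ and $\phi$ has Lipschitz constant $K\ge1$, or let $z_t=\epsilon_t$ and $K=1$. For a lag $j\ge1$ take $n=\lfloor j/3\rfloor$. A conditional expectation is a best mean square predictor, so by Assumption 3, $E(z_t\mid\zeta_{t-n},\dots,\zeta_{t+n})$ is within $CKj^{-1/2}$ of $z_t$ in $L_2$. Replace $z_t$ and $z_{t+j}$ by these predictors and apply Davydov's inequality:
$$|\operatorname{Cov}(z_t,z_{t+j})|\le CKj^{-1/2}+C\alpha(j-2n)^{1/2}\le CKj^{-1/2}. \tag{4}$$

Taking $\phi=\psi_c\psi_{c'}$ and summing over lags shows that $\langle\psi_c,\psi_{c'}\rangle_T$ has variance at most $C\sigma_T^{-1}T^{-1/2}$. The same bound holds for the centred variable $\langle\epsilon,\psi_c\rangle_T$. Under Assumption 2(i) its summands are uncorrelated. Under 2(ii) their covariances are at most those of $\epsilon_t$ in absolute value.

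Choose a $T^{-\gamma}$-net of $S_T$ with $N\le C\tau_T^dT^{d\gamma}$ points. Bound the largest of the $N+N^2$ deviations on the net by the root of their sum of squares. Its expectation is then at most $CN\sigma_T^{-1/2}T^{-1/4}$. Moving centres to the net changes any deviation by at most $C\sigma_T^{-1}T^{-\gamma}(1+\|\epsilon\|_T)$. Since $d\gamma-1/4=-\gamma$, the lemma follows. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1(i).** We drop the subscript $T$ from $\sigma,\kappa,h,b,\Delta$. Since $m^{4/3}\le T^{8\gamma/9}$, Lemma 2 and Assumption 4(a) give
$$\Delta/\kappa^2=o_p(m^{-4/3}). \tag{5}$$
We may therefore work on the event where Assumption 4(c) holds and $\|\psi_c\|_T\ge\kappa/2$ for all $c\in S_T$. By Markov's inequality, $\|y\|_T$ and $\|\mu\|_T$ are $O_p(1)$, and $\|\mu-h\|_T=O_p(\|\mu-h\|)$.

Put
$$g_c=\psi_c/\|\psi_c\|_T,\qquad a_k=|\langle r_k,g_{c_k}\rangle_T|,\qquad B_k=b+\sum_{i<k}a_i,\qquad u_k=h-f_k .$$
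Least squares gives $\|r_{k+1}\|_T^2=\|r_k\|_T^2-a_k^2$, and $a_k$ is the largest value of $|\langle r_k,g_c\rangle_T|$ over the available centres. By Cauchy–Schwarz,
$$B_m\le b+m^{1/2}\|y\|_T=O_p(m^{1/2}).$$

Every $c\in S_T$ has an available centre $c'$ with $\|\psi_c-\psi_{c'}\|_T\le L\kappa/m$. Then $\|g_c-g_{c'}\|_T\le2\|\psi_c-\psi_{c'}\|_T/\|\psi_c\|_T\le4L/m$. Thus, for all $c\in S_T$ and $k<m$,
$$|\langle r_k,g_c\rangle_T|\le a_k+4L\|y\|_T/m,\qquad|\langle\epsilon,g_c\rangle_T|\le2\Delta/\kappa .$$
Because $\|\psi_c\|_T\le1$, the function $u_k$ is a mixture of the $g_c$ with total absolute weight at most $B_k$. Consequently
$$\langle r_k,u_k\rangle_T\le a_kB_k+\eta\quad(k<m),\qquad|\langle\epsilon,u_k\rangle_T|\le\eta\quad(k\le m), \tag{6}$$
where $\eta=B_m(4L\|y\|_T/m+2\Delta/\kappa)=O_p(m^{-1/2})$.

Define $\rho_k\ge0$ by
$$\rho_k^2=\|\mu-f_k\|_T^2+2\langle\epsilon,u_k\rangle_T+3\eta\ \ge\ \|\mu-f_k\|_T^2+\eta .$$
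Expanding $r_k=\mu-f_k+\epsilon$ shows that $\rho_k^2-\|r_k\|_T^2$ does not depend on $k$. So $\rho_{k+1}^2=\rho_k^2-a_k^2$. Writing $\mu-f_k=(\mu-h)+u_k$ and using (6),
$$\begin{aligned}\rho_k^2&=\langle\mu-f_k,\mu-h\rangle_T+\langle r_k,u_k\rangle_T+\langle\epsilon,u_k\rangle_T+3\eta\\&\le\|\mu-h\|_T\,\rho_k+a_kB_k+5\eta .\end{aligned}$$
As $\eta\le\eta^{1/2}\rho_k$, Lemma 1 applies with $A=\|\mu-h\|_T+5\eta^{1/2}$. It yields
$$\|\hat\mu-\mu\|_T\le\rho_m\le\|\mu-h\|_T+5\eta^{1/2}+(\|\mu\|_T^2+5\eta)^{1/3}b^{1/3}m^{-1/6},$$
which is (3) for the sample norm.

Finally, $u_m$ is a network of mass at most $2B_m/\kappa$. By (5),
$$\big|\,\|u_m\|^2-\|u_m\|_T^2\,\big|\le(2B_m/\kappa)^2\Delta=o_p(m^{-1/3}).$$
Hence $\|\hat\mu-\mu\|\le\|\mu-h\|+\|\mu-h\|_T+\|\hat\mu-\mu\|_T+o_p(m^{-1/6})$, which completes (3). ∎

**Proof of Theorem 1(ii).** Take $h$ from Assumption 5. By Markov's inequality $(\mu-h)(x_t)=O_p(\|\mu-h\|)$, so only $u_m(x_t)$ needs attention.

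Fix a cube $Q$ and split it into $O(\sigma^{-d})$ cubes of diameter at most $\sigma/(2D)$. Put $q=\lceil\log_2(m/\kappa)\rceil$. On each small cube let $v$ be the Taylor polynomial of $u_m$ of degree $q-1$ at the midpoint, and let $v=0$ off $Q$. Then
$$\sup_Q|u_m-v|\le(2B_m/\kappa)2^{-q}=O_p(m^{-1/2}).$$
By part (i), $\|v\|=o_p(m^{-1/C_1})$ for every $C_1>6$.

The function $v$ lies in a nonrandom space of dimension $O((q/\sigma)^d)=m^{o(1)}$. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of this space in $L_2(P)$. Since the dimension is finite, $|v(x)|^2\le\|v\|^2\sum_j\phi_j(x)^2$ outside one $P$-null set that does not depend on $v$. As $E\sum_j\phi_j(x_t)^2=N=m^{o(1)}$, it follows that $u_m(x_t)\mathbf 1\{x_t\in Q\}=o_p(m^{-1/C_1})$ for every $C_1>6$. The probability that $x_t\notin Q$ can be made arbitrarily small. ∎

**Proof of Theorem 2.** Put $r=\sigma_T\kappa_T/m$. For Assumption 4(c) it suffices that every point of $S_T$ has $m$ candidates within distance $r$.

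(i) Choose $R$ with $P(|x|\le R)\ge1/4$, and take
$$\kappa_T=\tfrac12\min\{\psi(u):|u|\le(R+\sqrt d\,\tau_T)/\sigma_T\}.$$
Then (b) holds, and $1/\kappa_T$ and $1/r$ are $T^{o(1)}$. Each point of $S_T$ has at least $T^{\delta-o(1)}\ge m$ grid points within distance $r$.

(ii) Let $\pi_T$ be the lower bound on the density. Since $|\psi|$ is bounded below near 0, we may take $\kappa_T=(\pi_T\sigma_T^d)^{1/2}/C$. Split $S_T$ into $T^{o(1)}$ equal cubes of diameter at most $r$. Each supports a tent function $0\le\phi\le1$ with Lipschitz constant $T^{o(1)}$ and $E\phi(x_t)\ge1/T^{o(1)}$. By (4) and Chebyshev's inequality, $\sum_{t\le p}\phi(x_t)$ falls below half its mean with probability at most $T^{o(1)}p^{-1/2}$. A union bound shows that, with probability tending to one, every cube contains at least $m$ candidates.

(iii) As in Park and Sandberg (1991), we convolve. For $w\in C_c(U)$ and large $T$, the function $(\sigma_T^d\int\psi)^{-1}\int w(c)\psi_c\,dc$ is a network of mass $O(\sigma_T^{-d})=o(m^{1/2})$, and it tends uniformly to $w$. Such $w$ are dense in $L_2(P)$. Letting $w$ approach $\mu$ slowly enough with $T$ makes both terms in (3) vanish.

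(iv) Take $\mu\in C_c^\infty(U)$. For an integer $q\ge1$ and $\sigma\le1$, put
$$w=\sum_{j<q}\frac{(-\sigma^2\nabla^2/4)^j\mu}{j!},\qquad h=(\pi\sigma^2)^{-d/2}\int w(c)\psi_c\,dc .$$
The support of $w$ lies in that of $\mu$, so for large $T$ this is a network of mass at most $C_q\sigma^{-d}$. With $z=\sigma^2|\omega|^2/4$, the Fourier transform of $\mu-h$ at $\omega$ is that of $\mu$ times $1-e^{-z}\sum_{j<q}z^j/j!$. This factor lies in $[0,z^q]$, so $\sup|\mu-h|\le C_q\sigma^{2q}$. Take $\sigma_T=m^{-1/q}$, with $q\to\infty$ so slowly that $q^2+C_q\le\ln m$. ∎

### A.3 Counterexamples

**Proof of Proposition 1(i).** Let $\beta_j(x)$ be the $j$-th binary digit of $x\in[0,1)$, and put
$$\mu=\sum_{j\ge1}(-1)^jj^{-2}\beta_j .$$
Let $n=\lceil\log_2 4m\rceil$ and $J=4(n+2)^2$. The sum $\mu_J$ of the first $J$ terms satisfies $|\mu-\mu_J|\le1/J$.

The derivative of $\hat\mu$ is $e^{-x^2/\sigma_T^2}$ times a sum of $m$ terms of the form $(ax+a')e^{\lambda x}$. Such a sum either vanishes identically or has at most $2m-1$ real zeros. To see this, divide by one exponential, differentiate twice, and use Rolle's theorem and induction. So $\hat\mu$ is monotone on at least half of the $2^n$ dyadic intervals of length $2^{-n}$.

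On such an interval, one of the digits $n+1$ and $n+2$, when switched from 0 to 1, moves $\mu_J$ against the direction of $\hat\mu$. This switch pairs the points of the interval by a translation, and $\hat\mu-\mu_J$ differs by at least $4/J$ within each pair. Hence $G=\{|\hat\mu-\mu_J|\ge2/J\}$ has $P(G)\ge1/4$. On $G$ we have $|\hat\mu-\mu|\ge1/J\ge(4\ln m)^{-2}$ for large $m$.

The set $G$ is a union of at most $2(2^J+2m)=T^{o(1)}$ intervals. The empirical distribution function is uniformly within $O_p(T^{-1/2})$ of the true one, so $G$ contains a fraction at least $1/4-o_p(1)$ of the observations. As $\hat\mu$ is symmetric in the observations, $\Pr(x_t\in G)$ is the same for all $t\le T$. It is therefore at least $1/4-o(1)$. The same set $G$ rules out a polynomial rate in either norm. ∎

**Proof of Proposition 1(ii).** Let $T_1=10^6$ and $T_n=\lceil\exp\exp T_{n-1}\rceil$. Define $z_n>0$ by $\psi(z_n/\sigma_{T_n})=2T_n^{-1/2}$, so that $z_{n-1}/z_n\to0$. Let $x_t=z_n$ with probability $1/T_n$, and split the remaining probability equally between $\pm1$. Put $\mu(\pm1)=1$ and $\mu=0$ elsewhere.

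Consider the points $\pm1$ and those $z_j$ with $T_j\le T^{1/2}$. All are observed with probability tending to one. They are at least one unit apart, so the matrix of node values on them is within $C\sigma_T^2$ of the identity in the $\ell_1$ operator norm. Hence, for large $T$, a network of mass at most 4 centred at these points interpolates $\mu$ there. The other support points have total probability $O(T^{-1/2})$, which gives the approximation claim.

Now take $T=T_n$. With probability tending to $1/e$, all of the following hold:

* $z_n$ is observed exactly once, and no later $z_j$ is observed;
* each earlier $z_j$ has sample frequency at least $\sigma_T/2$;
* each of $\pm1$ has sample frequency in $[0.49,0.51]$.

On this event the node at $z_n$ equals $(2+o(1))T^{-1/2}$ at every other observation. Its squared sample norm is $(5+o(1))/T$, and its inner product with $y$ is at least $(1.96-o(1))T^{-1/2}$. It therefore reduces $\|y\|_T^2$ by more than $3/4$. A node at $\pm1$ achieves at most $0.51+o(1)$, and a node at an earlier $z_j$ achieves $O(\sigma_T^3)$.

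So $z_n$ is chosen first, with coefficient above $T^{1/2}/3$, and is then withdrawn. Every later coefficient is at most $(2/\sigma_T)^{1/2}$ in absolute value. Thus $\hat\mu(z_n)\ge T^{1/2}/4$ for large $n$, and both errors in (3) are at least $1/4$. ∎
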